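# Reading a Leaking Bit: Tight Readout Lower Bounds for POMDP OPE under History-Dependent Logging

Claude

*Autonomous unpublished manuscript*

## Abstract

In the overwrite construction of Luo et al. (2026), a horizon-independent number of hidden-state reads removes the exponential barrier to off-policy evaluation. We determine how many reads are needed in general. For every large horizon $H$, we construct two POMDPs with four actions, at most four states per layer, bounded overlap, coverage and revealing coefficients, and common observation-only operators. Given $n$ logged trajectories, put $m=H/\log n$. With an exact sensor, accuracy $\varepsilon$ requires order $m^2/\varepsilon^2$ reads if each trajectory is read at most once. It requires $\min\{H,m^2\}/\varepsilon^2$ reads if repeated reads must be made as the trajectory unfolds, and $m/\varepsilon^2$ if they can be chosen in hindsight. Under overlap and coverage, we attain all three bounds for memoryless targets on every finite class with $\log|\mathcal M|\le m^2/\varepsilon^2$. Sensor noise replaces $H$ in the second bound by $H^\alpha$, with an explicit exponent $\alpha\in[1,2]$ that is sharp on our family. Below a critical reliability, repeated causal reads gain at most a constant factor over single reads.

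## 1 Introduction

Off-policy evaluation (OPE) uses the logs of one policy to predict the return of another. Under partial observability, those logs can miss what the target needs even when they cover every hidden state. Luo et al. (2026) and Jajoo (2026) prove exponential lower bounds of this kind for history-dependent loggers, settling a conjecture of Zhang and Jiang (2025).

Luo et al. also study a remedy: pay for an extra read of the hidden state. On their family, $O(\varepsilon^{-2})$ reads suffice at every horizon. With a known sensor, the earliest read is best, sensor noise costs a constant factor, and the information from reads adds to that from passive data. We ask how much of this follows from their coverage and revealing assumptions.

A small change to their construction exposes the limit. Instead of hiding the model difference in the first transition, let a preserved bit flip at an unknown rate of order $1/H$. The target accumulates this leak, while the logger resets the bit every few steps. Among $n$ trajectories, the longest stretch without a reset has length $k=O(\log n)$. Reading its end gives information of order $(k/H)^2$, because its initial bit is uncertain. Reading both ends gives order $k/H$. A causal reader, however, must pay for the first read before knowing whether the stretch will be long.

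**Table 1.** Total reads needed for accuracy $\varepsilon$, in units of $\varepsilon^{-2}$, with $m=H/\log n$.

| Result | Reader | Reads | Where the rate is attained |
|---|---|---|---|
| Luo et al., Thms. 4–5 | Early read, with calibration if biased | $1$ | Their fixed family |
| This work | One read per trajectory | $m^2$ | Finite classes, up to an additive $\log\lvert\mathcal M\rvert$ reads |
| This work | Causal, exact sensor | $\min\{H,m^2\}$ | The same classes |
| This work | Causal, noisy sensor | $\min\{H^\alpha,m^2\}$ | Our family; the same classes if $\alpha=2$ |
| This work | Hindsight, exact sensor | $m$ | Every POMDP with overlap and coverage |

Theorem 1 proves the lower bounds for all adaptive readers. At constant accuracy, a budget of $H^a$ single reads with $0\le a<2$ still forces $n\ge\exp(\Omega(H^{1-a/2}))$. Exact causal reads show an abrupt change. A small multiple of $H$ reads forces $n\ge e^{\sqrt H}$, while a large multiple makes $n$ polynomial. Theorem 2 supplies the matching algorithms.

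With a noisy sensor, certifying a flip takes many reads on each side of it, and a reset can interrupt either group. This race determines $\alpha$, as Theorem 3 confirms. For the logger of Luo et al., $\alpha=1$ with an exact sensor and $\alpha\approx1.61$ with a $1\%$ sensor error. Once the error exceeds about $5.3\%$, we have $\alpha=2$.

## 2 Setting and readout protocols

Consider a finite POMDP with event order $S_h\to O_h\to A_h\to S_{h+1}$. The next state depends only on $(S_h,A_h)$. The reward is a known function of $O_H$ with values in $[0,1]$. We observe $n$ independent trajectories from a known logger $\pi_b$ and estimate the value $J$ of a known target $\pi_e$.

Write $\tau_h=(O_1,A_1,\ldots,O_h,A_h)$, and let $b_h$ be the law of $S_h$ given $\tau_{h-1}$. The overlap and coverage coefficients of Zhang and Jiang (2025) are
$$
C_A=\max \pi_b(a\mid\tau_{h-1},o)^{-1},\qquad
C_H=\max_{h<H}\lambda_{\min}\big(\mathbb E[b_hb_h^\top]\big)^{-1}.
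$$
Finite $C_H$ forces a single initial state. The trace and diagonal of this Gram matrix also give
$$
|\mathcal S_h|\le C_H,\qquad \mathbb P(S_h=s)\ge 1/C_H\qquad(h<H). \tag{1}
$$
Let column $s$ of $U_h$ be the logged law of $(O_h,A_h,\ldots,O_H)$ given $S_h=s$. The revealing coefficient is
$$
C_F=\max_{h<H}\big\|(U_h^\top\operatorname{diag}(U_h\mathbf 1)^{-1}U_h)^{-1}\big\|_1,
$$
with zero rows omitted. Marginalizing the future actions defines $U_h^{\rm obs}$ and $C_F^{\rm obs}$.

A *read* at a layer $h<H$ of one trajectory returns $Y\sim Q_h(\cdot\mid S_h)$, using fresh noise. Here $Q_h$ is a square column-stochastic matrix, and the read is *exact* if $Q_h=I$. Each layer of each trajectory can be read at most once. Reads affect neither the state nor the logger. We consider three kinds of randomized, adaptive reader.

- A **hindsight** reader sees all the logs and then reads any positions.
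- A **single-read** reader is a hindsight reader that reads each trajectory at most once.
- A **causal** reader receives the logs symbol by symbol, interleaving trajectories as it likes. It can read layer $h$ only after $O_h$ and before $A_h$.

A reader has *budget* $N$ if its expected total number of reads is at most $N$ in every model. It is *$\varepsilon$-accurate* if $\mathbb P(|\widehat J-J|\le\varepsilon)\ge2/3$ in every model. Throughout,
$$
H\ge100,\qquad 0<\varepsilon\le\tfrac1{40},\qquad (H/\varepsilon)^3\le n\le e^{H/3},\qquad m=H/\log n. \tag{2}
$$
Constants may depend on $C_A$, $C_H$ and the fixed parameters $\rho,\xi,\sigma$ introduced below. Upper bounds are asserted for $H$ larger than such a constant.

## 3 The leaking-bit construction

We adapt the states and logger of Luo et al. Fix $\rho\in(0,1/4]$, and put
$$
L=\lfloor H/3\rfloor,\qquad \lambda=\frac1{4L},\qquad (q_0,q_1)=\Big(\frac1{10},\frac9{10}\Big).
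$$
The *window* is the set of layers $\{L+1,\ldots,2L\}$. Models are indexed by $\omega\in[-1/2,1/2]$.

After the initial layer, a state is hidden, $\mathsf H_b$, or freshly reset, $\mathsf R_b$, and carries a bit $B_h=b$. Before layer $H$, hidden states emit a blank and $\mathsf R_b$ emits $\operatorname{Ber}(q_b)$. The terminal observation and reward equal $B_H$.

A reset action $r_j$, $j\in\{0,1\}$, leads to $\mathsf R_B$ with a fresh $B\sim\operatorname{Ber}(q_j)$. A preserve action $c_j$ leads to a hidden state. At layer $1$ it draws the bit from $\operatorname{Ber}(q_j)$. Later it keeps the bit, except that inside the window it flips the bit with probability
$$
\lambda\{1+(2j-1)\omega\}. \tag{3}
$$

The logger gives each preserve action probability $\rho/2$. At layer $1$ it divides the remaining mass evenly. Its memory $M_h$ is the subscript of the latest reset, or of the first action if no reset has occurred. For $h\ge2$, it gives $r_{M_h}$ probability $2(1-\rho)/3$ and the other reset probability $(1-\rho)/3$. The choice $\rho=1/4$ recovers the logger of Luo et al.

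The target always plays $c_1$. Since $(1-3/(4L))^{L-1}\ge e^{-3/4}$, its value satisfies
$$
J_\omega=\tfrac12+\tfrac25\{1-2\lambda(1+\omega)\}^L,\qquad
\tfrac1{11}\le|dJ_\omega/d\omega|\le\tfrac15. \tag{4}
$$

The sensor has known reliability $\xi\in(0,1]$. It reports the state's type, which is already visible, and reports the bit correctly with probability $p=(1+\xi)/2$. Its least singular value is $\xi$. For $\xi<1$, define
$$
\Lambda=\frac p{1-p},\qquad \phi(s)=p\Lambda^s+(1-p)\Lambda^{-s}.
$$
The function $\phi$ is strictly convex, with $\phi(-1)=\phi(0)=1$. Let $\theta$ be the positive solution of $\rho\phi(\theta)=1$, and set $\theta=0$ when $\xi=1$. Our exponent is
$$
\alpha=\min\{2,\,1+2\theta\}.
$$
Evaluating $\phi(1/2)$ shows that
$$
\alpha<2\iff \rho(1+\xi^2)>\sqrt{1-\xi^2}. \tag{5}
$$
Equivalently, the order-$3/2$ Rényi divergence between the sensor's two output laws exceeds $2\log(1/\rho)$. At $\rho=1/4$, the critical reliability is $\xi_c=(4\sqrt6-9)^{1/2}\approx0.893$.

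## 4 Main lower bound

**Theorem 1 (Readout lower bounds).** *Every model above has*
$$
C_A=2/\rho,\qquad C_H\le5/\rho,\qquad C_F,\,C_F^{\rm obs}\le625/4,
$$
*and the matrices $U_h^{\rm obs}$ do not depend on $\omega$. There is $c=c(\rho,\xi)>0$ such that, under (2), every reader that is $\varepsilon$-accurate on the two models $\omega=\pm12\varepsilon$ has budget*
$$
N\ge\frac c{\varepsilon^2}\times
\begin{cases}
m^2&\text{if it is single-read},\\
\min\{H^\alpha,m^2\}&\text{if it is causal},\\
m&\text{if it has hindsight}.
\end{cases}
$$

**Corollary 1 (Minimax read budgets).** *Fix an overlap bound of at least $8$ and a coverage bound of at least $20$. Consider realizable finite classes obeying these bounds, with a memoryless target and $\log|\mathcal M|\le m^2/\varepsilon^2$. With exact reads, the worst-case optimal single-read, causal and hindsight budgets are respectively*
$$
\Theta(m^2/\varepsilon^2),\qquad
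\Theta(\min\{H,m^2\}/\varepsilon^2),\qquad
\Theta(m/\varepsilon^2).
$$
*If all sensors with least singular value at least a fixed $\xi\in(0,\xi_c]$ are allowed, the causal budget is $\Theta(m^2/\varepsilon^2)$. These orders are unchanged by also assuming $C_F,C_F^{\rm obs}\le625/4$ and common, known observation-only operators.*

*Proof.* Combine Theorem 1 at $\rho=1/4$ with Theorem 2 below. ∎

Appendix A verifies the coefficients and the common operators. We now prove the budget bounds. Write $\omega_0=12\varepsilon$, and use signs $\pm$ for the two models. At each preserve in the window, their flip probabilities lie in $[\lambda/2,3\lambda/2]$ and differ by $2\lambda\omega_0$.

### 4.1 Short-run experiment

A *run* is a maximal interval of noninitial layers joined by preserve actions. Set $k=\lceil\log_4(3nH)\rceil$. Under (2), we have $k=\Theta(\log n)$ and $k<L$. An *overflow* is a string of $k+1$ consecutive preserves. In either model,
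$$
\mathbb P(\text{some log has an overflow})\le nH4^{-(k+1)}\le\tfrac1{12}. \tag{6}
$$
Stop the experiment as soon as an overflow is disclosed. For a hindsight or single-read reader, disclose all actions first and then all observations.

The logger depends only on past actions, so runs are independent given the actions. Each run starts with a bit whose law does not depend on $\omega$. Its only informative preterminal observation is at its first layer. After that observation, the probability of bit one lies in $[1/82,81/82]$. Without an overflow, the run reaching layer $H$ contains no window transition.

Consequently, each log symbol in the stopped experiment has the same conditional law in both models, given the preceding transcript. The reader's decisions have this property too. Only reads contribute to the KL chain rule, and the conditional law of a read depends only on the record of its own run.

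Call a run *touched* once it has been read. Suppose that, given the transcript just before its first read, a touched run contributes at most $\kappa$ in expectation. The expected number of touched runs is at most $N$. The stopped transcripts therefore satisfy
$$
D_{\rm KL}(\mathbb P_+\Vert\mathbb P_-)\le\kappa N. \tag{7}
$$

### 4.2 Information in a touched run

**Hindsight.** At the first read, give the reader the whole state path of the run. It can then simulate all its reads there. The run has at most $k$ transitions. The Bernoulli bound $\operatorname{kl}(a\Vert b)\le(a-b)^2/\{b(1-b)\}$ gives
$$
\kappa_{\rm hind}\le 9k\lambda\omega_0^2. \tag{8}
$$

**Single reads.** Let $\pi^\pm$ be the conditional probability of bit one at the first layer read. A flip with probability $f$ multiplies $\pi-1/2$ by $1-2f$. At most $k$ transitions precede the read, so
$$
\pi^\pm\in[1/82,81/82],\qquad |\pi^+-\pi^-|\le2k\lambda\omega_0. \tag{9}
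$$
Even an exact read therefore gives
$$
\kappa_{\rm single}\le84(2k\lambda\omega_0)^2. \tag{10}
$$

**Causal reads.** After the first read, give the reader every later sensor output in the run for free. Bound (9) still holds at the first read. Whatever the transcript, the probability of $\ell$ further outputs is at most $\rho^\ell$. Their number and the intervening preserve labels are independent of the bits and sensor noise, and have the same law in both models. Ignoring the stopping rule only adds nonnegative terms to the chain rule. Appendix B bounds the resulting divergence.

**Lemma 1 (Information after a causal read).** *One may take*
$$
\kappa_{\rm causal}\le C\omega_0^2(k^2\lambda^2+\lambda^\alpha). \tag{11}
$$

### 4.3 Testing reduction

By (4), the two values differ by more than $2\varepsilon$. An $\varepsilon$-accurate reader thus yields transcripts at total variation distance at least $1/3$. By (6), the stopped transcripts are at distance at least $1/4$. Pinsker's inequality and (7) give $N\ge1/(8\kappa)$. Since $\lambda=\Theta(1/H)$ and $k\lambda=\Theta(1/m)$, substituting (8), (10) and (11) proves Theorem 1. ∎

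**Early reads and calibration.** Without an overflow, the run containing layer $2$ has no window transition. Reads in that run have $\kappa=0$. Hence neither the pre-reset protocol nor the step-$2$ calibration protocol of Luo et al. is $\varepsilon$-accurate under (2), at any budget.

## 5 When reads support evaluation

**Theorem 2 (Matching readers).** *Assume (2), with $C_A$ and $C_H$ bounded. No revealing condition is needed.*

*(a) With exact reads, there is an $\varepsilon$-accurate hindsight reader with budget $O(m/\varepsilon^2)$, and a causal one with budget $O(H/\varepsilon^2)$. They use no model class, and the target may depend on history.*

*(b) Let the target be memoryless. Suppose the true model belongs to a known class with $\log|\mathcal M|\le n^{2/3}$. Each candidate may specify different sensors, and the true sensors satisfy $\sigma_{\min}(Q_h)\ge\sigma>0$. Then some $\varepsilon$-accurate reader is both causal and single-read, with budget*
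$$
O(m^2/\varepsilon^2+\log|\mathcal M|).
$$

Both parts use surplus trajectories to find long stretches that follow the target. We may assume $C_A\ge2$. Choose cuts $1=t_0<\cdots<t_K=H$ with gaps at most $\lfloor\frac14\log_{C_A}n\rfloor$ and $K=O(m)$.

To *screen* a trajectory for block $j$, go through the layers $t_j\le h<t_{j+1}$. At each, retain the trajectory with probability
$$
\frac{\pi_e(A_h\mid\cdot)}{C_A\,\pi_b(A_h\mid\tau_{h-1},O_h)}.
$$
Given everything before $A_h$, including the states, the retention probability is exactly $1/C_A$. Given retention, the action follows $\pi_e$. An accepted trajectory therefore follows the logger before $t_j$ and the target within the block. The acceptance probability is at least $n^{-1/4}$.

We analyze the readers with an unlimited supply of trajectories. Each uses $O(n^{1/4}H^2/\varepsilon^2+n^{2/3})=O(n^{11/12})$ in expectation. By Markov's inequality, limiting the supply to $n$ adds $o(1)$ to the failure probability.

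### 5.1 Exact reads simulate the target

We build a target trajectory block by block. Suppose the simulation has reached state $s$ at cut $t_j$. Screen fresh trajectories, evaluating the target on the simulated history extended by the block. Read each accepted trajectory at $t_j$ until one has state $s$. Append its block and read its state at $t_{j+1}$, or take its reward if this is the last block.

The Markov property shows that the simulation has exactly the target law. By (1), each block costs at most $C_H+1$ reads in expectation.

A causal reader uses blocks of length one and reads the starting state before screening. This costs at most $C_AC_H+1$ reads per layer in expectation. In either case, average the rewards of $\lceil3/\varepsilon^2\rceil$ independent simulations. Chebyshev's inequality bounds the failure probability by $1/12$, proving part (a). ∎

### 5.2 Single reads with history instruments

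An *instrument* at cut $t_j$ is a probability vector $w_j(\tau_{t_j-1})$ indexed by $\mathcal S_{t_j}$. Write $e_Y$ for the indicator vector of a read at that cut, and put $G_j=\mathbb E[w_je_Y^\top]$. At the initial cut, $w_0=G_0=1$.

**Lemma 2 (Evaluation from instruments).** *Let the target be memoryless and $\sigma_{\min}(Q_h)\ge\sigma$. Suppose instruments are given with $\sigma_{\min}(G_j)\ge\gamma$ for all $j<K$, where $\gamma>0$ is a known constant. Then $O(K^2/\varepsilon^2)$ causal single reads give error at most $\varepsilon$ with probability at least $9/10$. The reader need not know the sensors.*

*Proof.* Let $G_j^+$ be the mean of $w_je_{Y'}^\top$ over trajectories accepted for block $j$, where $Y'$ is a read at $t_{j+1}$. Let $P_j$ be the target's row-stochastic transition matrix across the block. For the last block, replace $e_{Y'}^\top$ by the reward, let $P_{K-1}$ be the column of expected rewards, and set $Q_{t_K}=1$.

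With $\Pi_j=\mathbb E[w_je_{S_{t_j}}^\top]$, we have
$$
G_j=\Pi_jQ_{t_j}^\top,\qquad G_j^+=\Pi_jP_jQ_{t_{j+1}}^\top.
$$
Hence
$$
D_j:=G_j^{-1}G_j^+=Q_{t_j}^{-\top}P_jQ_{t_{j+1}}^\top,\qquad
J=D_0D_1\cdots D_{K-1}.
$$

Estimate each of the $2K$ means from $T$ samples, using separate trajectories. Each sample needs at most one causal read. Set $\widehat D_j=\widehat G_j^{-1}\widehat G_j^+$ if $\sigma_{\min}(\widehat G_j)\ge\gamma/2$, and $\widehat D_j=0$ otherwise. Return $\widehat J=\widehat D_0\cdots\widehat D_{K-1}$.

All dimensions are bounded, by (1). The matrix $E_j=\widehat G_j^+-\widehat G_jD_j$ is bounded, with mean zero and second moment $O(1/T)$. The threshold fails with probability $O(1/T)$. When it holds,
$$
\widehat D_j-D_j=G_j^{-1}E_j+\widehat G_j^{-1}(G_j-\widehat G_j)G_j^{-1}E_j.
$$
Cauchy–Schwarz and boundedness show that $\widehat D_j$ has bias and mean squared error $O(1/T)$.

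The same bounds hold for $\widehat P_j=Q_{t_j}^\top\widehat D_jQ_{t_{j+1}}^{-\top}$. These matrices are independent, and their product is $\widehat J$. In the maximum row-sum norm, for some $\beta=O(1/T)$,
$$
\|P_j\|\le1,\qquad
\|\mathbb E\widehat P_j-P_j\|\le\beta,\qquad
\mathbb E\|\widehat P_j-\mathbb E\widehat P_j\|^2\le\beta.
$$
The bias of $\widehat J$ is thus at most $(1+\beta)^K-1$. Expand the product, splitting every factor into its mean and its centered part. Distinct terms are orthogonal by independence, so
$$
\operatorname{Var}\widehat J\le\{(1+\beta)^2+\beta\}^K-(1+\beta)^{2K}.
$$
For $T\ge K$, the mean squared error is $O(K/T)$. Take $T=\lceil CK/\varepsilon^2\rceil$. ∎

Appendix C learns suitable instruments with probability at least $9/10$, using $O(K^2+\log|\mathcal M|)$ causal single reads. Together with Lemma 2, this proves part (b).

### 5.3 A fixed family and its noisy rate

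**Theorem 3 (Sharpness of the noise exponent).** *Fix $\rho$ and $\xi$. Under (2), the least budget of an $\varepsilon$-accurate causal reader on the family $\omega\in[-1/2,1/2]$ is*
$$
\Theta\big(\min\{H^\alpha,m^2\}/\varepsilon^2\big).
$$

The reader attaining $H^\alpha$ first accumulates odds of order $H$ that the bit is one. It then requires the action $c_1$, followed by equally strong evidence that the bit is zero. Each group of reads escapes a reset with probability of order $H^{-\theta}$. The intervening flip has probability of order $1/H$. Appendix D proves that counting these events attains the rate.

## 6 Related work

Luo et al. (2026) is the closest work. We borrow their four-state architecture, their logger, and their two-column revealing calculation. Cancelling a parameter by averaging over preserve labels is the device behind their Proposition 1. Their readout theorems concern one family with a single unknown transition layer, and our bounds do not conflict with them. Jajoo (2026) likewise shows that revealing the second state makes a related reset example easy.

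Lee et al. (2023) study online learning when all latent states are disclosed after an episode. Chae et al. (2026) optimize expert annotation for sequential OPE from text records. Xiang et al. (2026) allocate counterfactual annotations in contextual bandits. Our question is the worst-case horizon dependence when individual state reads are counted.

Our algorithms combine established tools. Section 5.1 is a block version of the per-state rejection sampling of Mandel et al. (2016). The identity for $D_j$ is an observable-operator identity (Hsu et al., 2012), with histories as instruments (Uehara et al., 2023). Appendix C uses the Bayesian mixture bound for logarithmic loss (Cesa-Bianchi and Lugosi, 2006). Amplifying a small error rate over a long sequence is also the principle of randomized benchmarking (Harper et al., 2019). There the experimenter chooses the sequence length, whereas our reader must find long runs in a passive log.

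## 7 Discussion and conclusion

Bounded overlap, coverage and revealing do not guarantee a horizon-independent read budget unless the log is exponentially large. With polynomially many trajectories in the range (2) and constant accuracy, the three exact-read budgets have orders $H^2/\log^2H$, $H$ and $H/\log H$. Passive trajectories help by supplying better places to read. By (5), every fixed imperfect sensor has $\alpha=2$ under some logger with constant overlap.

Some cases remain open. For $1<\alpha<2$, we attain the noisy causal bound only on our family. We match the hindsight bound only with exact reads. We also do not know whether the additive $\log|\mathcal M|$ in Theorem 2(b) is necessary.

## References

- Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games.* Cambridge University Press.
- Chae, W., Nwankwo, E., Qin, H. and Zhou, A. (2026). Optimal expert annotation for evaluating sequential decision policies from text records. arXiv:2609.26707.
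- Harper, R., Hincks, I., Ferrie, C., Flammia, S. and Wallman, J. (2019). Statistical analysis of randomized benchmarking. *Physical Review A* 99.
- Hsu, D., Kakade, S. and Zhang, T. (2012). A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences* 78.
- Jajoo, P. (2026). Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135.
- Lee, J., Agarwal, A., Dann, C. and Zhang, T. (2023). Learning in POMDPs is sample-efficient with hindsight observability. *ICML*.
- Luo, Y., Zhou, P., Qin, Z., Wang, J., Fu, Z., Liu, Y. and Chen, C. (2026). Revealing after overwriting: An exponential POMDP OPE lower bound under history-dependent logging. arXiv:2610.05063.
- Mandel, T., Liu, Y.-E., Brunskill, E. and Popović, Z. (2016). Offline evaluation of online reinforcement learning algorithms. *AAAI*.
- Uehara, M. et al. (2023). Future-dependent value-based off-policy evaluation in POMDPs. *NeurIPS*.
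- Xiang, B., Eshragh, A., Li, Y. and Wang, K. (2026). Budgeted multi-source counterfactual annotation for off-policy evaluation. arXiv:2610.10974.
- Zhang, Y. and Jiang, N. (2025). Statistical tractability of off-policy evaluation of history-dependent policies in POMDPs. *ICLR*. arXiv:2503.01134.

## A Coverage and revealing certificates

The smallest action probability is $\rho/2$. After layer $1$, a preserve label is uniform and does not affect memory. Averaging (3) over that label gives $\lambda$. The law of the process $(S_h,M_h,O_h)_h$ is therefore independent of $\omega$, and so are the matrices $U_h^{\rm obs}$. This law is also invariant under complementing all bits and memories. In particular, each reset has marginal probability $(1-\rho)/2$.

**Coverage.** The last action determines the state's type, so the history Gram is block diagonal. Put $v_j=(1-q_j,q_j)^\top$. The matrix $V=v_0v_0^\top+v_1v_1^\top$ has least eigenvalue $16/25$. The reset block is $(1-\rho)V/2$, and the hidden block at layer $2$ is $\rho V/2$.

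At later layers, keep only histories ending in $r_j$ followed by a preserve. For each $j$ this event has probability $\rho(1-\rho)/2$. Conditional Jensen bounds the hidden block's least eigenvalue below by
$$
\frac{\rho(1-\rho)}2\cdot\frac{16}{25}(1-2\lambda)^2\ge\frac\rho5.
$$
Hence $C_H\le5/\rho$.

**Revealing.** Let $d_h=\mathbb E[(2B_h-1)(2M_h-1)]$. Then $d_2=4/5$, and inductively
$$
d_{h+1}\ge\rho(1-2\lambda)d_h+\tfrac45(1-\rho)\ge\tfrac35.
$$
Preserving is independent of bit and memory. By the complement symmetry,
$$
\mathbb P(M_h=1\mid\mathsf H_1)-\mathbb P(M_h=1\mid\mathsf H_0)
\ge\tfrac35(1-2\lambda)>\tfrac12. \tag{12}
$$
Changing the memory moves probability $(1-\rho)/3\ge1/4$ between the resets. For $h\le H-2$, the two resets produce next observation one with probabilities $9/50$ and $41/50$. The next observation thus separates $\mathsf H_0$ from $\mathsf H_1$ in total variation by at least
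$$
\tfrac12\cdot\tfrac14\cdot\tfrac{16}{25}=\tfrac2{25}.
$$
At $h=H-1$, the separation is at least $\rho+1/10$. The current observation separates the two reset states by $4/5$ and gives the two types disjoint supports.

Each revealing Gram therefore has two blocks. A block with columns $P,P'$ is symmetric and stochastic. Its second eigenvalue is
$$
\frac12\sum_y\frac{(P(y)-P'(y))^2}{P(y)+P'(y)}\ge\operatorname{TV}(P,P')^2,
$$
and its inverse $1$-norm is the reciprocal of this eigenvalue. Both futures contain the observations used above. Thus $C_F,C_F^{\rm obs}\le625/4$. At layer $1$, all Grams equal one.

## B Information after a causal read

We prove Lemma 1. Condition on $\ell$ and the preserve labels, and write $Y=(Y_1,\ldots,Y_{\ell+1})$ for the sensor outputs. Probabilities below are under the negative model.

**Reduction to one flip.** Let $Z$ count the flips between these outputs. Let $W$ be the likelihood ratio of their hidden bits, positive model over negative.

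By (9), the first bit contributes $O(\omega_0k\lambda)$ to $|\log W|$. A window step without a flip contributes $O(\omega_0\lambda)$. A flip contributes $O(\omega_0)$ and multiplies $W$ by at most $3$. There are at most $\min\{\ell,L\}$ window steps, and $k\lambda\le L\lambda=1/4$. It follows that $W\le C3^Z$ and
$$
|W-1|\le\max\{1,W\}\,|\log W|
\le C\omega_0\{(k+\ell)\lambda+Z3^Z\}.
$$
Moreover, $\mathbb P(Z=j)\le(2\lambda\min\{\ell,L\})^j/j!$, so $\mathbb E[Z^29^Z;Z\ge2]\le C\ell^2\lambda^2$.

Bounding KL by $\chi^2$ and applying conditional Jensen, the divergence of $Y$ is at most
$$
\mathbb E\big[\mathbb E(W-1\mid Y)^2\big]
\le C\omega_0^2\Big\{(k+\ell)^2\lambda^2+
\mathbb E\big[\mathbb P(Z=1\mid Y)^2\big]\Big\}. \tag{13}
$$
We must sum this bound with weights $\rho^\ell$. The first term in braces sums to $O(k^2\lambda^2)$. The second is at most $2\ell\lambda$, which proves the lemma for $\xi=1$. Assume now that $\xi<1$.

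**Evidence on both sides of the flip.** Split $\{Z=1\}$ according to the first bit, at the cost of a constant factor. The two cases have the same proof. Consider the event $\mathcal E$ of a single flip from one to zero.

For $0\le a\le\ell+1$, let $P_a$ be the law of $Y$ when the first $a$ bits are one and the remaining $a'=\ell+1-a$ are zero. Each single-flip path has probability at most $2\lambda$. Each constant path has probability at least $1/164$, by (9) and $3\lambda L/2<1/2$. Consequently,
$$
\mathbb P(\mathcal E\mid Y=y)\le
\min\left\{1,\ \frac{328\lambda\sum_sP_s(y)}{\max\{P_0(y),P_{\ell+1}(y)\}}\right\}.
$$

Under $P_a$, define $X_i=\log(P_a/P_{a-i})$ and $X'_i=\log(P_a/P_{a+i})$. These are independent random walks started at zero. Their steps equal $\log\Lambda$ with probability $p$ and $-\log\Lambda$ otherwise. Put
$$
\Gamma_a=\sum_{i=0}^ae^{-X_i},\qquad
\Gamma'_{a'}=\sum_{i=0}^{a'}e^{-X'_i}.
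$$
Both sums are at least one. Therefore $\sum_sP_s/P_a=\Gamma_a+\Gamma'_{a'}-1\le\Gamma_a\Gamma'_{a'}$, and
$$
\begin{aligned}
\mathbb E[\mathbb P(\mathcal E\mid Y)^2]
&=\mathbb E[\mathbf 1_{\mathcal E}\,\mathbb P(\mathcal E\mid Y)]\\
&\le C\lambda\sum_{a+a'=\ell+1}
\mathbb E\big[\Gamma_a\Gamma'_{a'}\min\{1,\lambda e^{X_a},\lambda e^{X'_{a'}}\}\big].
\end{aligned} \tag{14}
$$
The right side does not depend on the labels or on the position of the window. Define
$$
g(u)=\sum_{a\ge0}\rho^a\,\mathbb E[\Gamma_a\mathbf 1\{X_a\ge u\}].
$$
Write the minimum in (14) as an integral over its level sets. By independence of the walks, the $\rho^\ell$-weighted sum of (14) is at most
$$
C\lambda\int_0^1g(\log(t/\lambda))^2\,dt. \tag{15}
$$

**Survival of the evidence.** Fix $0\le s\le\min\{\theta,1/2\}$. Since $\rho\phi(s)\le1$, the process $\rho^ae^{sX_a}$ is a nonnegative supermartingale. Let $T_u$ be the first time that $X_a\ge u$. Optional stopping gives $\mathbb E\rho^{T_u}\le e^{-su}$. Thus, for every real $u$,
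$$
\sum_{a\ge0}\rho^a\mathbb P(X_a\ge u)\le\frac{e^{-su}}{1-\rho}.
$$
Expand $\Gamma_a$ and apply this bound to the walk after time $i$. Since $\phi\le1$ on $[-1,0]$,
$$
g(u)\le\frac{e^{-su}}{1-\rho}\sum_{i\ge0}\{\rho\phi(s-1)\}^i
\le\frac{e^{-su}}{(1-\rho)^2}.
$$

If $\theta<1/2$, take $s=\theta$. Then (15) is $O(\lambda^{1+2\theta})$. Otherwise take $s=0$ for $t\le\lambda$ and $s=1/2$ for $t>\lambda$. Then (15) is $O(\lambda^2\log(1/\lambda))=O(k^2\lambda^2)$. Substitution in (13) proves (11). ∎

## C Learning the instruments

Let $\mu_j^M(\tau)$ be the law of a read at $t_j$ given history $\tau$ in candidate $M$, defined arbitrarily on null histories. Omit the superscript for the true model. Since $\mu_j=Q_{t_j}b_{t_j}$,
$$
\mathbb E[\mu_j\mu_j^\top]\succeq4\gamma I,\qquad \gamma=\sigma^2/(4C_H).
$$

Maintain one set of weights on $\mathcal M$ across all cuts, starting from the uniform weights. Before training read $i$, let $w^{(i)}$ be the normalized weighted mixture of the functions $\mu_j^M$ at the current cut. Read a fresh trajectory there, obtaining $(\tau,Y)$, and multiply the weight of $M$ by $\mu_j^M(\tau)(Y)$.

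The mixture likelihoods telescope. On every sample path, the cumulative log loss therefore exceeds that of the true model by at most $\log|\mathcal M|$. Put $\Delta_i=\mathbb E_\tau D_{\rm KL}(\mu_j(\tau)\Vert w^{(i)}(\tau))$. Taking expectations up to a bounded stopping time, and then using monotone convergence, gives
$$
\mathbb E\sum_i\Delta_i\le\log|\mathcal M|. \tag{16}
$$

Process the noninitial cuts in order. Set $T_0=\lceil20K/\gamma^2\rceil$. Attempt $a\ge1$ at a cut takes $T_a=2^aT_0$ training reads and averages their predictors into an instrument $\bar w$. It then estimates $G=\mathbb E[\bar we_Y^\top]$ from $T_a$ fresh reads. Accept $\bar w$ if $\sigma_{\min}(\widehat G)\ge2\gamma$, and otherwise make the next attempt.

Chebyshev's inequality gives $\mathbb P(\|\widehat G-G\|_F>\gamma)\le1/(\gamma^2T_a)$. These probabilities sum to at most $1/20$ over all cuts and attempts. Together with (16), this shows that with probability at least $9/10$, every estimate is within $\gamma$ and $\sum_i\Delta_i\le20\log|\mathcal M|$. Work on this event.

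Every accepted instrument has $\sigma_{\min}(G)\ge\gamma$. A rejected one has $\sigma_{\min}(G)<3\gamma$. Since
$$
G-\mathbb E[\mu_j\mu_j^\top]=\mathbb E[(\bar w-\mu_j)\mu_j^\top],
$$
rejection implies $\mathbb E\|\bar w-\mu_j\|_1>\gamma$. By Jensen and Pinsker, that attempt contributes at least $\gamma^2T_a/2$ to $\sum_i\Delta_i$.

The sizes $T_a$ of the rejected attempts thus sum to at most $40\gamma^{-2}\log|\mathcal M|$. The size of an accepted attempt is $2T_0$ plus the rejected sizes at its cut. The procedure therefore finishes within $O(K^2+\log|\mathcal M|)$ reads. Aborting at this limit enforces the budget outside the good event. ∎

## D Attaining the noisy causal rate

We prove Theorem 3. The lower bound is Theorem 1.

For the upper bound $O(m^2/\varepsilon^2)$, let $w_j$ be the indicator of the pair consisting of the current type and the logger's memory. By (12) and the complement symmetry, $\sigma_{\min}(G_j)\ge\rho\xi/4$ for every $\omega$. Lemma 2 applies, which settles the case $\alpha=2$. Theorem 2(a) gives the other upper bound when $\xi=1$. It remains to attain $O(H^\alpha/\varepsilon^2)$ when $0<\theta<1/2$.

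**The test.** Put $x=\Lambda^\theta$ and $z=\lceil\log_\Lambda(1/\lambda)\rceil$. On a fresh trajectory, follow the actions from layer $L+1$ through three stages.

1. Read after each preserve until the reported ones outnumber the zeros by $z$.
2. Require the next action to be $c_1$, and take no read after it.
3. Read after each further preserve until, counting afresh, the zeros outnumber the ones by $z$.

Abandon the trajectory at a reset, at a failure of stage 2, or when an action outside the window would be needed. Let $E$ be the event of completing the test. The expected number of reads is at most $\rho/(1-\rho)$.

The labels in stages 1 and 3 are unrestricted, so their flip probabilities average to $\lambda$. Only stage 2 depends on $\omega$. Hence $\mathbb P_\omega(E)$ is a known affine function of $\omega$. We compute it for an infinitely long window. This changes each probability by at most $\rho^L$ and the slope by at most $2\rho^L$.

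**First passage.** Consider a bit that flips with probability $\lambda$ before each read. Let $T$ be the first time that the count of ones minus zeros reaches $1$, and define
$$
\Psi_{bb'}=\mathbb E[\rho^T\mathbf 1\{B_T=b'\}\mid B_0=b],
$$
where $T=\infty$ contributes zero. The count moves in unit steps, so $\Psi^z$ describes stage 1, including survival.

Without flips, $\rho^tx^{\rm count}$ is a martingale for bit one, and $\rho^t(x\Lambda)^{\rm count}$ is a martingale for bit zero. Both are bounded before $T$ and vanish in the limit if $T=\infty$. Optional stopping gives $x\Psi=\operatorname{diag}(\Lambda^{-1},1)$ in that case. Coupling up to the first flip shows that flips change each entry of $\Psi$ by at most $\sum_{t\ge1}\lambda\rho^t\le\lambda$.

The bit at layer $L+1$ is uniform. Put $u^{(j)}=(\frac12,\frac12)(x\Psi)^j$. Since $z\lambda\to0$, for large $H$ and all $j\le z$,
$$
\|u^{(j)}\|_1\le(1+2x\lambda)^j\le2,\qquad
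u^{(j)}_1\ge\tfrac12(1-x\lambda)^j\ge\tfrac14,
$$
and
$$
u^{(j+1)}_0\le\Lambda^{-1}u^{(j)}_0+2x\lambda.
$$
Let $u_b=x^{-z}u_b^{(z)}$ be the probability of completing stage 1 with bit $b$. Because $\Lambda^{-z}\le\lambda$,
$$
u_1=\Theta(x^{-z}),\qquad u_0=O(\lambda x^{-z}).
$$
Let $v_b$ be the probability of completing stage 3 from bit $b$. The same recursion, applied to the column $(x\Psi)^j\mathbf 1/2$ with the two bits exchanged, gives
$$
v_0=\Theta(x^{-z}),\qquad v_1=O(\lambda x^{-z}).
$$

**The estimator.** For the infinite window,
$$
\mathbb P_\omega(E)=\frac\rho2\big\{u_0v_0+u_1v_1+\lambda(1+\omega)(u_1-u_0)(v_0-v_1)\big\}.
$$
Both this probability and its slope have order $\lambda x^{-2z}=\Theta(H^{-\alpha})$. The exponentially small window correction leaves these orders unchanged.

Run the test on $n_0$ trajectories and invert the exact affine relation. This gives an unbiased estimate of $\omega$ with variance $O(H^\alpha/n_0)$. Clip it to $[-1/2,1/2]$ and substitute it into (4). By Chebyshev's inequality, $n_0=\lceil CH^\alpha/\varepsilon^2\rceil$ gives an $\varepsilon$-accurate reader. For large $H$ we have $n_0\le n$ by (2), and the expected number of reads is $O(H^\alpha/\varepsilon^2)$. ∎
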